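# SUBLINEAR COMMUNICATION FOR THE MINIMUM ERROR OF ε-OPTIMAL SOLUTIONS: A DICHOTOMY FOR SMOOTH CONVEX OBJECTIVES ON THE EUCLIDEAN BALL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Agents holding convex objectives on $\mathbb R^m$ need $\Omega(m)$ bits to agree on a solution. In this paper, we ask whether fewer bits suffice to compute only the minimum error $M$, the least $\varepsilon$ for which some point is $\varepsilon$-optimal for every objective. We consider a fixed additive accuracy and convex objectives on the Euclidean unit ball whose $k$-th derivatives have norm at most $L_k$, where $(L_k)$ is a fixed log-convex sequence. We show that the answer is decided by the Denjoy–Carleman series $\sum_k L_{k-1}/L_k$. Suppose that it diverges, as it does for bounded polynomials of fixed degree and for uniformly analytic objectives. Then for every accuracy there is $c>0$ such that a randomized algorithm estimates $M$ with $O((m^{1-c}+D)\log n)$ bits per arc, on every strongly connected directed graph with $n$ agents and known diameter bound $D$. If the series converges, then at some fixed accuracy two agents already need $\Omega(m)$ bits. Moreover, we show that $c$ must tend to zero as the accuracy is refined.

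**Key words:** *multi-objective optimization, distributed algorithms, ε-optimal solutions, communication complexity, quasianalytic classes*

**Mathematics Subject Classification:** *90C29, 68W15, 68Q11, 26E10*

## 1 Introduction

Before trading several objectives against each other, a decision-maker would like to know how strongly they conflict. Lou and Wang [17] made this question precise. For convex objectives $f_1,\dots,f_n$ with optimal values $f_i^*$ on a set $X$, they studied the minimum error

$$M=\min_{x\in X}\max_{1\le i\le n}\big(f_i(x)-f_i^*\big).$$

It vanishes exactly when the objectives have a common optimal solution (COS). They asked how a network can compute $M$ when each objective is known to one agent only, and they gave a distributed subgradient algorithm for this purpose.

One motivation for distributed algorithms is to avoid moving large amounts of data. The algorithm of [17], like the min-max algorithms of [21], sends points of the decision space $\mathbb R^m$ over the network. Messages of this size are unavoidable if the agents must output a solution [4, 23]. However, $M$ is a single number. It is therefore natural to ask whether it can be computed with far fewer bits than are needed to describe one decision vector.

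We answer this question, at fixed accuracy, for every class of convex objectives on the Euclidean unit ball defined by log-convex derivative bounds $\|\nabla^kf\|\le L_k$. The dividing line turns out to be the classical condition for quasianalyticity,

$$\sum_{k=1}^\infty \frac{L_{k-1}}{L_k}=\infty. \tag{1.1}$$

Our contributions are the following.

- Under (1.1), we give a randomized algorithm that estimates $M$ with $O((m^{1-c}+D)\log n)$ bits per arc, where $D$ bounds the diameter. The exponent $c>0$ depends only on $(L_k)$ and the accuracy. No weight-balanced matrix is needed. The agents run a subgradient method whose iterates are never computed by any of them. To our knowledge, no sublinear bound was previously available for general convex quartics.
- If (1.1) fails, we show that two agents need $\Omega(m)$ bits to distinguish objectives with a COS from objectives whose minimum error exceeds a fixed constant. Thus each class either admits a power saving at every accuracy or requires linear communication at some accuracy.
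- For every $p\ge3$, we prove a lower bound $\Omega(m^{1-4/(p+2)})$ for convex polynomials of degree $p$, at an accuracy independent of $m$. Hence no class admits a single exponent $c>0$ for all accuracies.

The rest of the paper is arranged as follows. Section 2 defines the classes and the communication model. Section 3 reviews earlier work, presents a distributed min-max algorithm and proves its convergence. Section 4 applies it to the minimum error. Section 5 contains the lower bounds and the dichotomy, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Notation and Terminology

Vectors are columns, $z'$ is the transpose of $z$, and $\|\cdot\|$ is the Euclidean norm. We write $B$ for the closed unit ball of $\mathbb R^m$ and $P_B$ for the projection onto it. Throughout, $m,n\ge2$.

For a $k$-linear form $T$ on $\mathbb R^m$, let $\|T\|$ be the supremum of $|T[u_1,\dots,u_k]|$ over unit vectors. Let $\|T\|_F$ be the Euclidean norm of its $m^k$ coefficients. Fixing the first $k-1$ arguments to be basis vectors gives

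$$\|T\|_F^2\le m^{k-1}\|T\|^2,\qquad k\ge1. \tag{2.1}$$

We regard the derivative $\nabla^kf(x)$ as a $k$-linear form, and we identify linear forms with vectors.

### 2.2 Smoothness Classes

Fix a positive sequence $L=(L_k)_{k\ge0}$ that is log-convex, which means that $L_k/L_{k-1}$ is nondecreasing.

**Definition 2.1.** The class $\mathcal F_m(L)$ consists of the convex functions $f$ on $B$ that extend smoothly to a neighborhood of $B$ and satisfy $\|\nabla^kf(x)\|\le L_k$ for all $x\in B$ and $k\ge0$.

**Example 2.2.** Convex polynomials of degree at most $p$ that are bounded by one on $B$ belong to such a class, with a constant sequence depending only on $p$. For a probability vector $q$ and vectors $a_j\in B$, the functions

$$\sum_jq_j\ln(1+e^{a_j'x})\qquad\text{and}\qquad \ln\sum_jq_je^{a_j'x}$$

belong to a class with $L_k=C^{k+1}k!$, where $C$ is absolute. These sequences satisfy (1.1). So does a sequence with $L_k/L_{k-1}=k\ln(k+1)$, whereas a sequence with $L_k/L_{k-1}=k\ln^2(k+1)$ does not.

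We use two classical facts [12, Theorems 1.3.8 and 1.3.5].

**(F1)** (Denjoy–Carleman) Suppose that (1.1) holds. If $\varphi\in C^\infty[-1,1]$ satisfies $|\varphi^{(k)}|\le L_k$ and $\varphi^{(k)}(0)=0$ for all $k\ge0$, then $\varphi=0$.

**(F2)** Let $a_0\ge a_1\ge\dots>0$ have finite sum $a$. There is a smooth function $\psi\ge0$, supported in $[0,a]$, with $\int\psi=1$ and $|\psi^{(k)}|\le2^k/(a_0\cdots a_k)$ for all $k\ge 0$.

### 2.3 Problem Formulation

Unless stated otherwise, $X=B$ and $f_i\in\mathcal F_m(L)$. Following [17], a point $x\in X$ is *$\varepsilon$-optimal* if $f_i(x)\le f_i^*+\varepsilon$ for all $i$. Such a point exists if and only if $\varepsilon\ge M$.

The agents are the nodes of a strongly connected directed graph of diameter at most $D$. Agent $i$ knows its label, its objective, the parameters $m,n,D,L$ and an accuracy $\delta\in(0,1]$. Local computation is free, so it also knows $f_i^*$. In each synchronous round, every agent sends a nonempty self-delimiting bit string along each outgoing arc. The *load* of an algorithm is the largest total number of bits sent along one arc, over all inputs and coin tosses.

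An algorithm *$\delta$-estimates* a quantity if, with probability at least $2/3$, every agent outputs a number within $\delta$ of it. Our algorithms use private coins, and our randomized lower bounds allow shared coins. Let $b(m,\delta)$ be the least total number of bits with which two agents can $\delta$-estimate $M$. The problem of this paper is:

*For which sequences $L$ is $b(m,\delta)=o(m)$ for every fixed $\delta$?*

Unless stated otherwise, the constants in $O(\cdot)$ depend only on $L$ and $\delta$.

We use two standard primitives, each taking $D$ rounds. In *flooding*, every agent forwards a message of $\ell$ bits once, when it first receives it, and the load is $O(\ell+D)$. In *max-consensus*, every agent repeatedly forwards the largest $\ell$-bit number it has seen, and the load is $O(D\ell)$.

## 3 A Distributed Min-Max Algorithm

In this section we assume (1.1). Agent $i$ holds $h_i\in\mathcal F_m(L)$, and the goal is to estimate

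$$V=\min_{x\in B}\max_{1\le i\le n}h_i(x).$$

### 3.1 Literature Review on Communication in Optimization

The study of the bit complexity of distributed convex optimization goes back to Tsitsiklis and Luo [23]. Randomized lower bounds linear in $m$ hold for quadratic objectives when a minimizer must be output [4]. Regression, linear programming and finite sums are treated in [11, 24]. In [3], the optimal value is estimated by first computing a minimizer. Communication sublinear in the dimension was obtained in [1] for learning norm-bounded linear models.

The results closest to ours concern products of matrices. Deciding whether a unit vector held by one party lies in, or is orthogonal to, a subspace held by another takes $O(\sqrt m)$ bits [20] and requires $\Omega(m^{1/3})$ bits [13]. Bravyi et al. [6] use random sampling to estimate $k$-fold forrelation, an entry of a product of orthogonal matrices, with $O(m^{1-1/k})$ queries.

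We also borrow three devices: the sketch of [9], the composition of independent sketches along a tree [2], and the use of independent noisy copies to evaluate a power series without bias [8]. The main point below is that one bound on the noise survives both sketching and arbitrary bounded multilinear maps. This allows a whole nonlinear optimization method to be simulated.

### 3.2 Polynomial Approximation

We first replace the objectives and their gradients by polynomials whose degree is independent of $m$. The recovery of a quasianalytic function from its Taylor coefficients goes back to Carleman [7]. The separation argument below is the usual one in optimal recovery [5].

**Lemma 3.1.** *For every $\eta>0$ there are $p\ge2$ and real numbers $w_0,\dots,w_p$, depending only on $L$ and $\eta$, with the following property. For every $m$ and $h\in\mathcal F_m(L)$, the polynomials*

$$P_h(x)=\sum_{k=0}^pw_k\nabla^kh(0)[x,\dots,x],\qquad G_h(x)=\sum_{k=0}^pw_k\nabla^{k+1}h(0)[x,\dots,x,\cdot\,]$$

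*satisfy $|P_h(x)-h(x)|\le\eta$ and $\|G_h(x)-\nabla h(x)\|\le\eta$ for all $x\in B$.*

*Proof.* Let $A=\max\{1,L_0/L_1\}$. By log-convexity, both $L_k$ and $L_{k+1}$ are at most $AL_{k+1}$. Define

$$\mathcal C=\{\varphi\in C^\infty[-1,1]:\ |\varphi^{(k)}|\le AL_{k+1}\text{ for all }k\ge0\}.$$

This set is convex and symmetric. It is compact in $C^\infty[-1,1]$ by the Arzelà–Ascoli theorem. The closed sets

$$\{\varphi\in\mathcal C:\ \varphi(1)\ge\eta,\ \varphi(0)=\dots=\varphi^{(p)}(0)=0\}$$

decrease with $p$. Their intersection is empty by (F1), applied to the sequence $(AL_{k+1})$. Hence one of them is empty, and we fix such a $p\ge2$.

The image of $\mathcal C$ under $\varphi\mapsto(\varphi(0),\dots,\varphi^{(p)}(0),\varphi(1))$ is compact and convex, and it omits $(0,\dots,0,\eta)$. By strict separation, there are $a_0,\dots,a_p,a$ such that

$$\sum_{k=0}^pa_k\varphi^{(k)}(0)+a\varphi(1)<a\eta\qquad\text{for all }\varphi\in\mathcal C.$$

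Taking $\varphi=0$ shows that $a>0$. Put $w_k=-a_k/a$. By symmetry, $|\varphi(1)-\sum_kw_k\varphi^{(k)}(0)|\le\eta$ on $\mathcal C$. The conclusion follows by applying this to $\varphi(t)=h(tx)$ and to $\varphi(t)=u'\nabla h(tx)$ for all unit vectors $u$. □

### 3.3 Samples and Sketches

**Definition 3.2.** A random vector $\xi$ is an *$R$-sample* of $x\in\mathbb R^m$ if $\mathbb E\xi=x$ and $\operatorname{Var}(u'\xi)\le R/m$ for every unit vector $u$.

We will let $R$ be a small power of $m$. The noise in a sample may then be much longer than $x$, although it is small in each fixed direction.

**Lemma 3.3.** *Let $\xi_1,\dots,\xi_k$ be independent $R$-samples of $x$, where $\|x\|\le2$ and $R\ge4$. For every $k$-linear form $T$, the variable $T[\xi_1,\dots,\xi_k]$ has mean $T[x,\dots,x]$ and variance at most $\|T\|^2(2R)^k/m$.*

*Proof.* Write $\xi_j=x+e_j$ and expand:

$$T[\xi_1,\dots,\xi_k]=\sum_{I\subseteq\{1,\dots,k\}}T_I[(e_j)_{j\in I}].$$

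Here $T_I$ is obtained by inserting $x$ in the positions outside $I$, so $\|T_I\|\le2^{k-|I|}\|T\|$. Since the $e_j$ are independent and centered, the terms with $I\ne\emptyset$ are centered and pairwise uncorrelated.

The covariance of $\bigotimes_{j\in I}e_j$ is the tensor product of the covariances of the $e_j$. Its largest eigenvalue is therefore at most $(R/m)^{|I|}$. By (2.1), the term indexed by $I\neq\emptyset$ has variance at most

$$(R/m)^{|I|}\|T_I\|_F^2\le\frac1m R^{|I|}4^{k-|I|}\|T\|^2.$$

The sum over $I$ is at most $\|T\|^2(4+R)^k/m$. □

We now describe the messages, which use the sketch of [9]. Let $s\le2m$ be a power of two. To send $v\in\mathbb R^m$, an agent draws a pairwise independent uniform map $\pi:\{1,\dots,m\}\to\{1,\dots,s\}$. Independently, it draws four-wise independent uniform signs $\chi_1,\dots,\chi_m$. Both can be described with $O(\log m)$ bits. Define the $s\times m$ matrix $S$ by

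$$(Sv)_r=\sum_{j:\,\pi(j)=r}\chi_jv_j.$$

The agent rounds each entry of $Sv$ to an adjacent multiple of $1/m$, independently and without bias, and obtains a vector $z$. It sends $(\pi,\chi,z)$, and every receiver decodes $Q(v)=S'z$.

Since $|z_r|\le\sqrt m\|v\|+1/m$, the message has $O(s\log(m+m\|v\|))$ bits, and

$$\|Q(v)\|\le m\|v\|+1. \tag{3.1}$$

**Lemma 3.4.** *Let $\kappa\ge1$ and $s\ge m/\kappa$. If $\zeta$ is an $R$-sample of $y$, where $\|y\|\le2$ and $R\ge4$, then $Q(\zeta)$, formed with fresh coins, is a $6\kappa R$-sample of $y$.*

*Proof.* Fix $v$ and a unit vector $u$. Then

$$(Su)'Sv-u'v=\sum_{j<l}\mathbf 1_{\{\pi(j)=\pi(l)\}}\chi_j\chi_l(u_jv_l+u_lv_j).$$

The terms are centered and uncorrelated, so the variance is at most $2\|v\|^2/s$. Rounding preserves the mean and adds variance at most $\mathbb E\|Su\|^2/m^2\le1/m$.

Now $\mathbb E\|\zeta\|^2\le4+R\le2R$. Conditioning on $\zeta$ gives $\mathbb EQ(\zeta)=y$ and

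$$\operatorname{Var}(u'Q(\zeta))\le\frac Rm+\frac{4R}s+\frac1m\le\frac{6\kappa R}m.\qquad□$$

### 3.4 The Algorithm

Set

$$\Lambda=L_1+1,\qquad N=\lceil4\Lambda^2/\delta^2\rceil,\qquad\alpha=\frac1{\Lambda\sqrt N},\qquad\eta=\frac{\alpha\delta}{12}.$$

Take $p$ and $w_k$ from Lemma 3.1, and write $P_i=P_{h_i}$ and $G_i=G_{h_i}$. Let $K=p^{N+1}$ and $\kappa=m^{1/K}$. Let $s$ be the least power of two with $s\ge m/\kappa$.

The algorithm selects labels $i(t)$ and scalars $\theta(t)\in(0,1]$, which are known to all agents. These define the iterates

$$x(0)=0,\qquad y(t)=x(t)-\alpha G_{i(t)}(x(t)),\qquad x(t+1)=\theta(t)y(t). \tag{3.2}$$

The agents do not compute these vectors. Instead, they *draw samples* of them recursively, always with fresh coins:

- A sample of $x(0)$ is the zero vector.
- A sample of $x(t+1)$ is $\theta(t)$ times a sample of $y(t)$.
- To draw a sample of $y(t)$, the network draws $p$ samples $\xi_1,\dots,\xi_p$ of $x(t)$. Agent $i(t)$ then floods the sketch of the vector $\zeta$ below, and the sample is $Q(\zeta)$:

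$$\zeta=\xi_1-\alpha\sum_{k=0}^pw_k\nabla^{k+1}h_{i(t)}(0)[\xi_1,\dots,\xi_k,\cdot\,]. \tag{3.3}$$

Every sample is known to all agents. Given $p$ samples $\xi_j$ of $x(t)$, agent $i$ can evaluate the first of the following expressions. Given two samples $\tilde\xi_1,\tilde\xi_2$ of $y(t)$, every agent can evaluate the second:

$$\sum_{k=0}^pw_k\nabla^kh_i(0)[\xi_1,\dots,\xi_k],\qquad\qquad\tilde\xi_1'\tilde\xi_2. \tag{3.4}$$

**Lemma 3.5.** *Let $t<N$, and condition on selections for which $x(0),\dots,x(t)\in B$. The variables in (3.4) have means $P_i(x(t))$ and $\|y(t)\|^2$, respectively, and variances $O(1)$.*

*Proof.* For $r\le t$ we have $\|G_{i(r)}(x(r))\|\le\Lambda$, and hence $\|y(r)\|\le2$.

Suppose that the samples of $x(r)$ are $R_r$-samples with $R_r\ge4$. This holds for $r=0$ with $R_0=4$. For a unit vector $u$, the variable $u'\zeta$ given by (3.3) is a sum of $p+2$ multilinear forms in the $\xi_j$. Each has order at most $p$ and norm $O(1)$. By Lemma 3.3, $\zeta$ is an $O(R_r^p)$-sample of $y(r)$.

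By Lemma 3.4, the samples of $y(r)$ are therefore $R_{r+1}$-samples, where

$$R_{r+1}=C\kappa R_r^p$$

and $C\ge1$ depends only on $L$ and $\delta$. Since $\theta(r)\le1$, the same holds for the samples of $x(r+1)$.

As $p\ge2$, induction gives $R_r=O(\kappa^{p^r-1})$. Thus $R_r^p=O(\kappa^K)=O(m)$ for all $r\le N$. A final application of Lemma 3.3 to (3.4) proves the claim. □

To *estimate* one of these means, the agents take the median of $O(\log n)$ averages, each of $O(1)$ independent copies of the corresponding variable. By the Chebyshev and Hoeffding inequalities, the constants can be chosen so that, under the hypothesis of Lemma 3.5, the error exceeds $\eta/2$ with probability at most $1/(3N(n+1))$. The result is then rounded to the nearest point of the finite set $\eta\mathbb Z\cap[-L_0-5,L_0+5]$. With the same probability bound, the final error is at most $\eta$.

**Algorithm 1** Sketched Min-Max Algorithm

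**Input:** $h_i\in\mathcal F_m(L)$ at agent $i$, and $\delta\in(0,1]$.

**Output:** $\hat V=\min_{0\le t<N}v(t)$.

For $t=0,\dots,N-1$:

**Step 1:** Using common samples of $x(t)$, each agent $i$ computes an estimate $v_i(t)$ of $P_i(x(t))$.

**Step 2:** By max-consensus, find the lexicographically largest pair $(v_i(t),i)$. Denote it by $(v(t),i(t))$.

**Step 3:** Using common samples of $y(t)$, compute an estimate $z(t)$ of $\|y(t)\|^2$. Set $\theta(t)=\max\{1,z(t)+\eta\}^{-1/2}$.

### 3.5 A Convergence Result

**Theorem 3.6.** *Suppose that (1.1) holds. Algorithm 1 $\delta$-estimates $V$ in $O(D)$ rounds with load $O((m^{1-c}+D)\log n)$, where $c=1/(2p^{N+1})$.*

*Proof.* We first show that Step 3 acts as a projection. Suppose that $z(t)$ has error at most $\eta$, and let $a=\max\{1,\|y(t)\|^2\}$. Then $P_B(y(t))=y(t)/\sqrt a$ and $a\le\theta(t)^{-2}\le a+2\eta$. Therefore

$$x(t+1)\in B,\qquad\|x(t+1)-P_B(y(t))\|\le1-(1+2\eta)^{-1/2}\le\eta. \tag{3.5}$$

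Consequently, Lemma 3.5 applies to each estimate as long as the estimates in all earlier steps were accurate. There are $N(n+1)$ estimates, so with probability at least $2/3$ all of them have error at most $\eta$. We work on this event.

By Lemma 3.1, $|v_i(t)-h_i(x(t))|\le2\eta$ for all $i$ and $t$. Hence $\hat V\ge V-2\eta\ge V-\delta$.

For the opposite bound, let $x^*$ attain $V$. Convexity and $\|x(t)-x^*\|\le2$ give

$$G_{i(t)}(x(t))'(x(t)-x^*)\ge h_{i(t)}(x(t))-h_{i(t)}(x^*)-2\eta\ge\hat V-V-4\eta.$$

Together with (3.2) and (3.5), this yields

$$\begin{aligned}\|x(t+1)-x^*\|^2&\le\|y(t)-x^*\|^2+4\eta\\&\le\|x(t)-x^*\|^2-2\alpha(\hat V-V-4\eta)+\alpha^2\Lambda^2+4\eta.\end{aligned}$$

Summing over $t$ and using $\alpha\le1$, we obtain

$$\hat V-V\le\frac1{2\alpha N}+\frac{\alpha\Lambda^2}2+4\eta+\frac{2\eta}\alpha\le\frac\Lambda{\sqrt N}+\frac{6\eta}\alpha\le\delta.$$

It remains to count the bits. Drawing one sample requires at most $1+p+\dots+p^{N-1}=O(1)$ sketches, so $O(\log n)$ sketches are sent in total. By (3.1) and (3.3), every sketched vector has norm $m^{O(1)}$ in every execution. Each sketch therefore has $O(s\log m)=O(m^{1-c})$ bits.

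Within one step, all sketches at a given level of the recursion come from the same agent and can be flooded together. The algorithm thus consists of $O(N^2)$ floodings and $N$ max-consensus operations on $O(\log n)$-bit numbers. The bounds on the rounds and the load follow. □

## 4 Minimum Error Estimation

We now return to the objectives $f_i$.

**Theorem 4.1.** *Suppose that (1.1) holds, $X=B$ and $f_i\in\mathcal F_m(L)$. For every $\delta\in(0,1]$ there is $c=c(L,\delta)>0$ such that $M$ can be $\delta$-estimated in $O(D)$ rounds with load $O((m^{1-c}+D)\log n)$.*

*Proof.* The functions $h_i=f_i-f_i^*$ belong to $\mathcal F_m(2L)$, and the sequence $2L$ satisfies (1.1). For these functions $V=M$, so Theorem 3.6 applies. □

**Remark 4.2.** The exponent is explicit in the main cases. For polynomials of degree at most $p$, we may take $w_k=1/k!$, and $c=p^{-O(\Lambda^2/\delta^2)}$.

For $L_k=C^{k+1}k!$, the functions in the set $\mathcal C$ of Lemma 3.1 extend holomorphically, with a uniform bound, to a fixed simply connected neighborhood of $[-1,1]$. By the Riemann mapping theorem and the Schwarz lemma, a zero of order $p$ at the origin makes $|\varphi(1)|$ exponentially small in $p$. We can therefore take $p=O(\log(1/\delta))$. This gives $c\ge\exp(-O(\delta^{-2}\log\log(1/\delta)))$ for small $\delta$, with constants depending only on $C$.

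The theorem extends to constraints from the same class.

**Corollary 4.3.** *Suppose that (1.1) holds and $f_i\in\mathcal F_m(L)$. Let $X=\{x\in B:g_j(x)\le0,\ j=1,\dots,J\}$, where the $g_j\in\mathcal F_m(L)$ are known to all agents. Suppose that some $x^\circ\in B$ satisfies $g_j(x^\circ)\le-\omega<0$ for all $j$. Then $M$ can be $\delta$-estimated with load $O((m^{1-c}+D)\log(n+J))$, where $c>0$ and the constants depend only on $L,\delta,\omega$.*

*Proof.* For $\mu\ge2L_0/\omega$, let $V$ be the minimum over $B$ of the maximum of all the functions $f_i-f_i^*$ and $\mu g_j$. Since $M\ge0$, we have $V\le M\le2L_0$. A minimizer $x$ therefore satisfies $g_j(x)\le2L_0/\mu$ for all $j$.

With $\tau=2L_0/(\mu\omega)$, the point $(1-\tau)x+\tau x^\circ$ lies in $X$. Hence $M\le V+2L_1\tau$. Choose $\mu$ so that $2L_1\tau\le\delta/2$, and apply Theorem 3.6 with accuracy $\delta/2$ and a constant multiple of $L$. Agent 1 acts for the $J$ additional functions. □

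We can also approximate the nondominated set in the outcome space. Write $e(x)=(f_i(x)-f_i^*)_{i=1}^n$, and let $\mathbf 1$ be the vector of ones.

**Corollary 4.4.** *Under the assumptions of Theorem 4.1, fix $n$. There is $c>0$ such that, with load $O(m^{1-c}+D)$, the agents can compute a finite set $Y\subset\mathbb R^n$ that has the following properties with probability at least $2/3$:*

*(i) for every $y\in Y$ there is $x\in B$ with $e(x)\le y$;*

*(ii) for every $x\in B$ there is $y\in Y$ with $y\le e(x)+\delta\mathbf 1$.*

*Here the constants also depend on $n$.*

*Proof.* For each $r\in(\frac\delta3\mathbb Z\cap[0,2L_0+1])^n$, use Theorem 3.6 to estimate

$$V(r)=\min_{x\in B}\max_i(e_i(x)-r_i)$$

within $\delta/3$. There are $O(1)$ vectors $r$, so medians of $O(1)$ repetitions make all the estimates $\hat V(r)$ accurate with probability at least $2/3$.

Let $Y$ consist of the points $r+(\hat V(r)+\delta/3)\mathbf 1$. Property (i) holds at a minimizer for $V(r)$. For (ii), round $e(x)$ up to a grid point $r$ and note that $V(r)\le0$. □

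In particular, for fixed $n$, the optimal value of any weighted average of the objectives can be estimated with sublinear load. The same holds for the $p$-norm problem used in [17].

## 5 Communication Lower Bounds

The bounds in this section are stated for two agents. By giving all other agents the zero objective, they apply to the traffic across any cut of any network.

We use the following standard facts about two parties holding $\ell$-bit strings [14, 15]. Computing the inner product modulo two, or deciding set disjointness, takes $\Omega(\ell)$ bits with shared coins and error $1/3$. Deciding equality deterministically takes $\Omega(\ell)$ bits. Finally, a single randomized message from which the receiver can recover any one chosen bit of the sender's string, with error $1/3$, has length $\Omega(\ell)$.

### 5.1 The Dichotomy

Let $\ell=\lfloor m/6\rfloor$. By Hoeffding's inequality, a given point of $\{\pm m^{-1/2}\}^m$ has inner product above $1/2$ with at most a fraction $e^{-m/8}$ of this set. A greedy choice therefore gives unit vectors $v_a$, $a\in\{0,1\}^\ell$, with $v_a'v_b\le1/2$ for $a\ne b$. Since $\|v_a+v_b\|\le\sqrt3<1.8$, the caps

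$$\{x\in B:v_a'x\ge0.9\} \tag{5.1}$$

are pairwise disjoint. Put $\beta=\min\{L_0,L_1\}$.

When (1.1) fails, an objective can store one bit in each cap. This is related to the fact that uniformly smooth functions on a Hilbert ball need not be uniform limits of polynomials [19].

**Theorem 5.1.** *Suppose that (1.1) fails. There is $\delta=\delta(L)>0$ such that two agents with objectives in $\mathcal F_m(L)$ need $\Omega(m)$ bits to distinguish $M=0$ from $M\ge3\delta$. If agent 1 must answer after a single message from agent 2, that message needs $2^{\Omega(m)}$ bits.*

*Proof.* Let $a_j=\min\{\tau,2L_{j+1}/L_{j+2}\}$. This sequence is nonincreasing, and its sum is at most $1/20$ for sufficiently small $\tau>0$. For all but finitely many $j$, we have $a_j=2L_{j+1}/L_{j+2}$. Hence the function $\psi$ of (F2) satisfies $|\psi^{(k)}|\le CL_{k+2}$ for all $k$, with $C$ depending only on $L$.

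Define $\varphi$ by $\varphi''(t)=\lambda\psi(t-0.9)$ and $\varphi=0$ on $(-\infty,0.9]$. For sufficiently small $\lambda>0$, we have $|\varphi^{(k)}|\le L_k$ on $[-1,1]$ for all $k\ge0$. The function $\varphi$ is convex and nondecreasing, and $\varphi(0.95)>0$.

Given $a\in\{0,1\}^\ell$ and $U\subseteq\{0,1\}^\ell$, let

$$f_1(x)=-\beta v_a'x,\qquad f_2(x)=\sum_{z\in U}\varphi(v_z'x).$$

Because the caps (5.1) are disjoint, all but at most one term of $f_2$ vanish near each point of $B$. Thus $f_1,f_2\in\mathcal F_m(L)$, with $f_1^*=-\beta$ and $f_2^*=0$.

If $a\notin U$, then $v_a$ is a COS. If $a\in U$, then every $x\in B$ satisfies either $v_a'x\le0.95$ or $f_2(x)\ge\varphi(0.95)$. In this case

$$M\ge3\delta:=\min\{1,\ \beta/20,\ \varphi(0.95)\}.$$

The agents can therefore decide whether $a\in U$. Taking $U=\{z:z'b\equiv1\pmod2\}$ lets them compute the inner product of $a$ and $b$, which proves the first claim. Taking $U$ arbitrary lets agent 1 recover any one of $2^\ell$ bits held by agent 2, which proves the second. □

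We can now answer the question of Section 2.3.

**Theorem 5.2.** *Let $L$ be positive and log-convex, let $X=B$, and consider two agents with objectives in $\mathcal F_m(L)$. The following statements are equivalent.*

*(a) $\sum_kL_{k-1}/L_k=\infty$.*

*(b) For every $\delta$ there is $c>0$ with $b(m,\delta)=O(m^{1-c})$.*

*(c) For every $\delta$, $b(m,\delta)=o(m)$.*

*(d) For every $\delta$, a single message of $m^{O(1)}$ bits from agent 2 allows agent 1 to estimate $M$ within $\delta$ with probability at least $2/3$.*

*Proof.* Theorem 4.1 shows that (a) implies (b), and (b) implies (c). By Theorem 5.1, each of (c) and (d) implies (a).

Suppose that (a) holds, and apply Lemma 3.1 to $h=f_2-f_2^*\in\mathcal F_m(2L)$ with $\eta=\delta/2$. The polynomial $P_h$ has $O(m^p)$ coefficients of size $O(1)$. Sending each with $O(\log m)$ bits determines $P_h$ within $\delta/2$ on $B$. Agent 1 then knows $h$ within $\delta$ on $B$, so it knows $M$ within $\delta$. This proves (d). □

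**Remark 5.3.** The other hypotheses of Theorem 4.1 cannot simply be dropped. Each change below forces $\Omega(m)$ bits at a fixed accuracy, for every $L$. The objectives are understood to be scaled to meet the derivative bounds.

(i) *Requiring a solution.* Take $f_1=-v_a'x$ and $f_2=0$. By (5.1), a nearly optimal point reveals $a$ to agent 2.

(ii) *Forbidding randomness.* Take $f_1=-v_a'x$ and $f_2=-v_b'x$. Then $M=0$ if $a=b$, and $M\ge0.1$ otherwise.

(iii) *Dropping convexity.* Take $f_i=-\sum_{j\in U_i}x_j^2$ for nonempty sets $U_1,U_2\subseteq\{1,\dots,m\}$. Then $M=0$ if the sets intersect, and $M=1/2$ otherwise.

(iv) *Allowing an arbitrary known convex set $X\subseteq B$.* In dimension $2m$, let $X$ be the convex hull of the points $(v_a,v_b)/\sqrt2$ with $a'b$ even. Take $f_1=-(v_a,0)'x$ and $f_2=-(0,v_b)'x$. Both optimal values equal $-1/\sqrt2$, and $M=0$ if $a'b$ is even. If $a'b$ is odd, the two errors sum to at least $1/(2\sqrt2)$ at every vertex, so $M\ge1/(4\sqrt2)$.

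### 5.2 Dependence of the Exponent on the Accuracy

**Theorem 5.4.** *For every $L$ and every integer $p\ge3$, there is $\delta=\delta(L,p)>0$ such that*

$$b(m,\delta)=\Omega\big(m^{1-4/(p+2)}\big),$$

*with a constant depending on $p$. This holds even if $f_1$ is linear and $f_2$ is a polynomial of degree at most $p$ that is convex on $B$.*

The proof bounds rectangles, as in [13]. It combines a second-moment calculation for spiked Gaussian tensors, as in [18], with Talagrand's argument for the lower tail of a partition function [22].

*Proof.* Let $u$ have the uniform distribution $\mu$ on $\{\pm m^{-1/2}\}^m$. Let $W$ be an independent $p$-linear form with independent standard Gaussian coefficients, and denote its law by $\gamma$. Put $\tau=\sqrt m/2$. Let $\nu_0$ be the law of $(u,W)$, and let $\nu_1$ be the law of $(u,W+\tau u^{\otimes p})$. Agent 1 receives the first component and agent 2 the second.

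Define $q,\sigma>0$ by

$$\sigma^2=\frac m4\Big(\frac{16q}m\Big)^{p/2}=\frac1{200q}.$$

Then $q$ is a constant multiple of $m^{1-4/(p+2)}$. We assume that $m$ is large.

*Step 1: a lower tail bound.* For a set $A$ with $\mu(A)\ge e^{-q}$, define

$$Z(W)=\mathbb E_{u\in A}\exp\big(\tau W[u,\dots,u]-\tau^2/2\big).$$

This is the density, with respect to $\gamma$, of the second component under $\nu_1$ given $u\in A$. We claim that

$$\gamma\{Z<1/4\}\le e^{-q}. \tag{5.2}$$

Let $r=u'v$, where $u,v$ are independent and uniform on $A$. Gaussian integration gives

$$\mathbb EZ=1,\qquad\mathbb EZ^2=\mathbb Ee^{\tau^2r^p},\qquad\mathbb E\|\nabla Z\|_F^2=\mathbb E\big[\tau^2r^pe^{\tau^2r^p}\big].$$

If $mr^2\le16q$, then $\tau^2|r|^p\le\sigma^2$. In all cases, $\tau^2|r|^p\le mr^2/4$.

For fixed $u$ and $v\sim\mu$, the variable $\sqrt m\,u'v$ is subgaussian with variance parameter one. Hence $\mathbb E_\mu e^{3m(u'v)^2/8}\le(1-3/4)^{-1/2}=2$. The uniform distribution on $A$ has density at most $e^q$ with respect to $\mu$, so

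$$\mathbb E\big[e^{mr^2/4}\mathbf 1_{\{mr^2>16q\}}\big]\le e^{-2q}\,\mathbb Ee^{3mr^2/8}\le2e^{-q}.$$

It follows that, uniformly in $A$,

$$\mathbb EZ^2\le e^{\sigma^2}+2e^{-q}=1+o(1),\qquad\mathbb E\|\nabla Z\|_F^2\le\sigma^2e^{\sigma^2}+\frac m2e^{-q}\le2\sigma^2.$$

By the Chebyshev and Markov inequalities, the closed set

$$\Gamma=\{Z\ge1/2,\ \|\nabla Z\|_F^2\le8\sigma^2\}$$

has $\gamma(\Gamma)\ge1/2$. On $\Gamma$ we have $\|\nabla\ln Z\|_F\le6\sigma$. The function $\ln Z$ is convex. Thus every $W$ within Euclidean distance $1/(10\sigma)$ of $\Gamma$ satisfies

$$\ln Z(W)\ge-\ln2-0.6>-\ln4.$$

By Gaussian concentration [16], the points at distance more than $t$ from a set of measure at least $1/2$ have measure at most $e^{-t^2/2}$. Taking $t=1/(10\sigma)$ proves (5.2).

*Step 2: distinguishing $\nu_0$ from $\nu_1$.* Every rectangle $A\times E$ satisfies

$$\nu_1(A\times E)\ge\tfrac14\big(\nu_0(A\times E)-e^{-q}\big).$$

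If $\mu(A)<e^{-q}$, the right side is negative. Otherwise, the inequality follows from $\nu_1(A\times E)=\mu(A)\int_EZ\,d\gamma$ and (5.2).

For fixed coins, a protocol of $b$ bits, including its answer, partitions the inputs into at most $2^b$ rectangles. Summing over those with answer $0$ and averaging over the coins gives

$$\Pr\nolimits_{\nu_1}(\text{answer }0)\ge\tfrac14\big(\Pr\nolimits_{\nu_0}(\text{answer }0)-2^be^{-q}\big).$$

If the protocol identifies the distribution with both error probabilities at most $1/10$, then $2^be^{-q}\ge1/2$. Hence $b=\Omega(q)$.

*Step 3: reduction to the minimum error.* Let $Y$ be the input of agent 2 divided by $\sqrt m$. The variable $Y[u,\dots,u]$ is Gaussian with variance $1/m$. Its mean is $0$ under $\nu_0$ and $1/2$ under $\nu_1$.

The unit sphere has a $1/(2p)$-net of size at most $(1+4p)^m$, and $\|W\|$ is at most twice the maximum of $|W|$ over $p$-tuples from this net. A union bound gives $\|Y\|\le C_p$ with probability $1-o(1)$ under both distributions, where $C_p=O(\sqrt{p\log p})$. If this bound fails, agent 2 replaces $Y$ by zero.

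Let $\rho=1/(p^2C_p)$, and define

$$f_1(x)=-\beta u'x,\qquad f_2(x)=\lambda\big(\|x\|^2+\rho Y[x,\dots,x]\big).$$

On $B$, the $k$-th derivative of $\rho Y[x,\dots,x]$ has norm at most $p^{k-2}$, and it vanishes for $k>p$. Thus $f_2$ is convex and $3\lambda$-Lipschitz on $B$, and $f_2\le2\lambda$ there. Since $\nabla f_2(0)=0$, we have $f_2^*=0$. Choose $\lambda>0$ so that

$$3\lambda p^k\le L_k\quad(0\le k\le p),\qquad6\sqrt{\lambda/\beta}\le\rho/16.$$

Then both objectives belong to $\mathcal F_m(L)$.

Evaluating at $u$ gives $M\le f_2(u)\le2\lambda$. A point $x$ attaining $M$ therefore satisfies $\|x-u\|^2\le2(1-u'x)\le4\lambda/\beta$. It follows that

$$f_2(u)-\lambda\rho/16\le f_2(x)\le M\le f_2(u).$$

Put $\delta=\lambda\rho/16$. An estimate of $M$ within $\delta$ determines $Y[u,\dots,u]$ within $1/8$. Taking the median of a constant number of runs and comparing with $1/4$ distinguishes $\nu_0$ from $\nu_1$ with errors at most $1/10$. Step 2 now gives $b(m,\delta)=\Omega(q)$. □

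## 6 Conclusions

We determined when the minimum error of convex objectives on the Euclidean ball can be estimated, at every fixed accuracy, with communication sublinear in the dimension. Among classes given by log-convex derivative bounds, this is possible exactly for the quasianalytic ones. For these classes, measuring the conflict between the objectives is cheaper, by a power of the dimension, than agreeing on a solution.

The result concerns large dimension at fixed accuracy, and our exponent is very small. For $L_k=k!$, the proof of Theorem 5.4 allows $\delta=e^{-O(p)}$. Together with Remark 4.2, this places the best exponent $c$ between $\exp(-O(\delta^{-2}\log\log(1/\delta)))$ and $O(1/\log(1/\delta))$. We leave its exact order open.
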